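# The Distance Between Stable and Nash Equilibrium Sets in Performative Games with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

When decisions shift the data on which they are evaluated, retraining comes to rest at a performative stable equilibrium (PSE), whereas players who anticipate the shift play a Nash equilibrium (NE). For games with coupled constraints, Yan and Cao (2024) bounded the distance between the two by a constant times a sensitivity parameter $\eta$. Their argument covers the equilibria at which all players share one Lagrange multiplier, but such games often have a continuum of other equilibria. We study the Hausdorff distance between the full sets of PSE and NE points. This distance can stay constant as $\eta\to0$, so we determine its typical size under random unit costs. For $n$ players with polyhedral strategy sets and $m$ linear coupled constraints, let $k=m(n-1)$. If the game has smoothness order $r$ and $k\ge2$, the expected distance is $\mathcal O(\eta^{1-(k-1)/\max\{k,r\}})$. We prove matching lower bounds, up to a logarithmic factor in the single case $r=k$. For $k=1$, the sharp rate is $\eta\log(1/\eta)$. Polynomial games have a linear rate, but the constant can be exponential in $n$ even for linear-quadratic games. We also treat a single nonlinear convex constraint.

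## 1 Introduction

Prices, routes, and recommendations change the behavior of the populations they serve. Performative prediction (Perdomo et al., 2020) models this feedback by letting the data distribution depend on the deployed decision. With several decision makers, two solution concepts arise (Narang et al., 2023; Wang et al., 2023). At a PSE, each player responds optimally to its rivals and to the data it currently sees. At an NE, each player also accounts for its own influence on the data. A PSE can be found without knowing that influence, so it is important to know how well it approximates an NE.

Yan and Cao (2024) addressed this issue for players who compete for shared resources. They obtained a distance bound that is linear in a parameter $\eta$ measuring the players' influence on their own data. Their Theorem 3.5 is worded for every PSE and every NE. Its proof, however, assigns one Lagrange multiplier to all players, and so concerns the *variational* equilibria.

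The distinction matters. Suppose that two players choose $\theta_i\in[0,1]$ to minimize $(\theta_i-1)^2$ subject to $\theta_1+\theta_2\le1$. Here $\eta=0$, and every division of the resource is both a PSE and an NE. Only the equal division is variational. A coordinator or a consensus protocol can select it, but players who retrain on their own will stay at whichever division they inherit.

This leads to the following questions. *Is every PSE close to some NE, and is every NE close to some PSE? If not, how rare are the exceptions, and what determines the typical distance?* Our contributions are as follows.

- We show that the linear bound extends to all equilibria if the game may be adjusted slightly. Every PSE is within $\mathcal O(\eta)$ of an exact NE of the game in which the saturated resources are subsidized by $\mathcal O(\eta)$, and conversely.

- Without adjustment, the distance between the two sets need not vanish with $\eta$. Under random unit costs, we prove that it exceeds $\delta$ with probability $\mathcal O(\eta\delta^{-k})$, where $k=m(n-1)$. Its expectation, in the worst case over games of smoothness order $r$, has the following order.

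| Regime | Expected distance |
|---|---|
| $k=1$, any $r$ | $\Theta(\eta\log(1/\eta))$ |
| $r<k$ | $\Theta(\eta^{1/k})$ |
| $r=k\ge2$ | $\eta^{1/k}$, up to logarithmic factors |
| $r>k\ge2$ | $\Theta(\eta^{1-(k-1)/r})$ |

- We recover a linear rate for polynomial games, and show that its constant can be exponential in $n$. In a linear-quadratic game with one constraint, sensitivity $2^{-n}$ leaves a PSE at constant distance from every NE, for a constant fraction of unit costs.

- For one nonlinear convex constraint, we give an explicit bound that holds for most capacities and does not involve the dimensions of the strategies.

**Related Work:** The closest result is Theorem 3.5 of Yan and Cao (2024), which extends the single-agent comparison of Perdomo et al. (2020). The stability results that we know for constrained games concern variational equilibria, characterize local regularity (Tang and Zhang, 2026), or establish convergence without a rate (Yu, 1999; Cotrina et al., 2026). We are not aware of earlier sharp rates for the whole equilibrium set. Appendix A discusses this literature and the origins of our techniques.

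## 2 Problem Formulation

There are $n\ge2$ players and $m\ge1$ shared resources. Player $i$ chooses $\theta_i$ from a subset $\Omega_i$ of a Euclidean space and consumes $g_i(\theta_i)\in\mathbb R^m$. Write $\theta=\mathrm{col}(\theta_1,\dots,\theta_n)$, $\Omega=\prod_i\Omega_i$, and $g(\theta)=\sum_i g_i(\theta_i)$. The performative risk of player $i$ is $\mathrm{PR}_i(\theta)=\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;\theta)$, and its problem is

$$
\min_{\theta_i\in\Omega_i}\ \mathrm{PR}_i(\theta_i,\theta_{-i})+\langle\tau,g_i(\theta_i)\rangle
\quad\text{subject to}\quad g(\theta)\preceq b. \tag{1}
$$

Here $b\in\mathbb R^m$ is the capacity and $\tau\in\mathbb R^m$ is a unit cost, or *fee*, for using the resources. Both can be absorbed into $g_i$ and $J_i$. We display them in order to speak of typical instances. The feasible set $K=\{\theta\in\Omega:g(\theta)\preceq b\}$ is always taken to be nonempty. Unmarked norms are Euclidean.

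**Assumption 2.1.** Each $\Omega_i$ is compact and convex with nonempty interior. For every $\xi$, the pseudogradient $\mathrm{col}(\nabla_{\theta_i}J_i(\xi_i;\theta))$ is $\mu$-strongly monotone, $L$-Lipschitz, and bounded in norm by $B$ on $\Omega$.

**Assumption 2.2.** As functions of $\xi_i$, the cost $J_i$ is $G_i$-Lipschitz and $\nabla_{\theta_i}J_i$ is $L_i$-Lipschitz. There are $\varepsilon_i\ge0$ and weights $p_{ij}\ge0$ with $\sum_jp_{ij}=1$ such that the Wasserstein-1 distance satisfies

$$
\mathcal W_1(\mathcal D_i(\theta),\mathcal D_i(\theta'))\le\varepsilon_i\sqrt{\textstyle\sum_jp_{ij}\|\theta_j-\theta_j'\|^2}.
$$

Moreover, $\ell:=(\max_j\sum_iL_i^2\varepsilon_i^2p_{ij})^{1/2}<\mu$.

**Assumption 2.3.** Each $\mathrm{PR}_i$ is convex and differentiable in $\theta_i$, and $\nabla_{\theta_i}\mathrm{PR}_i$ is continuous on $\Omega$.

**Assumption 2.4.** Each $\Omega_i$ is a polytope and $g_i(\theta_i)=A_i\theta_i$. We write $A=[A_1,\dots,A_n]$.

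The first two assumptions follow the model of Yan and Cao (2024), whose condition $\sum_iL_i\varepsilon_i\max_j\sqrt{p_{ij}}<\mu$ implies $\ell<\mu$. Assumption 2.3 ensures that NE points exist, without requiring the performative risks to form a monotone game. Assumption 2.4 covers the capacity constraints of networked Cournot and ride-share markets. It is relaxed in Section 3.3.

The two equilibrium concepts are governed by the mappings

$$
F^{\rm pse}(\theta)=F(\theta):=\mathrm{col}\big(\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}\nabla_{\theta_i}J_i(\xi_i;\theta)\big),
\qquad F^{\rm ne}(\theta):=\mathrm{col}\big(\nabla_{\theta_i}\mathrm{PR}_i(\theta)\big).
$$

Define

$$
\widetilde\mu:=\mu-\ell,\qquad \widetilde L:=L+\ell,\qquad
\eta:=\sqrt{\textstyle\sum_iG_i^2\varepsilon_i^2p_{ii}},\qquad k:=m(n-1).
$$

Then $F$ is $\widetilde\mu$-strongly monotone and $\widetilde L$-Lipschitz, and $\|F^{\rm ne}-F\|\le\eta$ on $\Omega$ (Lemma B.1). In this notation, the known bound for variational equilibria is $\eta/\widetilde\mu$.

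For an integer $r\ge1$, we call the game *$(r,M)$-smooth* if, for each $x\in\Omega$, some polynomial map $P_x$ of degree less than $r$ satisfies

$$
\|F(\theta)-P_x(\theta)\|\le M\|\theta-x\|^r,\qquad\forall\theta\in\Omega.
$$

Every game under consideration is $(1,\widetilde L)$-smooth. Higher orders follow from Taylor's theorem when $F$ has bounded derivatives of order $r$. The case $M=0$ means that $F$ is polynomial.

## 3 Distance Between the Equilibrium Sets

Let $K_i(\theta_{-i})=\{z_i:(z_i,\theta_{-i})\in K\}$ be the set of strategies available to player $i$.

**Definition 3.1 (Equilibrium Sets).** A point $\theta\in K$ belongs to $\mathcal E^{\rm ne}(\tau)$ if each $\theta_i$ minimizes

$$
z_i\mapsto\mathrm{PR}_i(z_i,\theta_{-i})+\langle\tau,g_i(z_i)\rangle
$$

over $K_i(\theta_{-i})$. It belongs to $\mathcal E^{\rm pse}(\tau)$ if the same holds with $\mathrm{PR}_i(z_i,\theta_{-i})$ replaced by $\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;z_i,\theta_{-i})$.

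**Definition 3.2 (Equilibrium Distance).** The distance between PSE and NE is the Hausdorff distance

$$
\Delta(\tau):=\max\Big\{\sup_{\theta\in\mathcal E^{\rm pse}(\tau)}\mathrm{dist}(\theta,\mathcal E^{\rm ne}(\tau)),\ \sup_{\theta\in\mathcal E^{\rm ne}(\tau)}\mathrm{dist}(\theta,\mathcal E^{\rm pse}(\tau))\Big\}.
$$

Definition 3.1 agrees with the definitions of Yan and Cao (2024). Both sets are nonempty, and they coincide when $\eta=0$.

### 3.1 Distance After a Fee Adjustment

For $S\subseteq[m]$, let $\mathbf 1_S$ be its indicator vector.

**Theorem 3.3.** *Under Assumptions 2.1–2.4, there is a constant $\kappa$, depending only on $\Omega$ and $A$, with the following property. Let $\rho>\kappa(1+\widetilde L/\widetilde\mu)\eta$. If $\theta\in\mathcal E^{\rm pse}(\tau)$ and $S$ is the set of coupled constraints active at $\theta$, then*

$$
\mathrm{dist}\big(\theta,\mathcal E^{\rm ne}(\tau-\rho\mathbf 1_S)\big)\le\eta/\widetilde\mu.
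$$

*The same statement holds with PSE and NE exchanged.*

Appendix B contains the proof. The theorem needs no regularity of the active constraints.

It also identifies the stable points that can be far from every NE. Suppose that all players have multipliers of at least $\rho$ on all constraints in $S$. Then $\theta$ is also a PSE at the fee $\tau+\rho\mathbf 1_S$, so it is within $\eta/\widetilde\mu$ of an NE at the original fee. A larger distance therefore requires some player to be nearly indifferent to a saturated resource.

### 3.2 Distance at a Typical Fee

Section 4.1 gives a quadratic game with $\Delta(0)\ge1/2$ for arbitrarily small $\eta$. We therefore draw the fee at random. From now on, $C$ denotes constants that depend only on $n,m,\Omega,A,\widetilde\mu,\widetilde L,B$, and on $r,M$ where these appear. In particular, they do not depend on $\eta$ or $b$.

**Theorem 3.4.** *Let Assumptions 2.1–2.4 hold, let $0<\eta\le1/2$, and let $\tau$ be uniform on $[0,1]^m$. Then*

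$$
\mathbb P(\Delta(\tau)>\delta)\le C\eta\,\delta^{-k},\qquad\forall\delta>0. \tag{2}
$$

*Furthermore:*

1. *If $k=1$, then $\mathbb E\Delta(\tau)\le C\eta\log(1/\eta)$.*
2. *If $k\ge2$ and the game is $(r,M)$-smooth, then*
$$
\mathbb E\Delta(\tau)\le C\eta^{\alpha},\qquad \alpha:=1-\frac{k-1}{\max\{k,r\}}.
$$
3. *If the game is $(r,0)$-smooth, then $\mathbb E\Delta(\tau)\le C\eta$.*

The proof is in Appendix C. The number $k$ counts the ways in which players can disagree about resource prices: there are $n-1$ multiplier differences for each resource. As the fees on saturated resources fall, new equilibria can appear far from the existing ones. At resolution $\delta$, this happens only $\mathcal O(\delta^{-k})$ times. The argument behind Theorem 3.3 shows that each appearance occurs for PSE and for NE within $\mathcal O(\eta)$ of the same fee, which explains (2).

Taking $r=1$ gives the rate $\eta^{1/k}$ for every game with $k\ge2$. Additional smoothness improves the exponent only once $r$ exceeds $k$.

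The same rates hold, with different constants, if the costs instead contain random linear terms $\langle d_i,\theta_i\rangle$ whose joint density is bounded and has bounded support. Indeed, if $d^0$ is uniform on a sufficiently large ball, then the density of $d^0+A^\top\tau$ is bounded below on that support, and the theorem applies conditionally on $d^0$.

### 3.3 A Single Convex Constraint

With one resource, we can allow curved strategy sets and nonlinear consumption, and vary the capacity instead of the fee.

**Assumption 3.5.** We have $m=1$, and each $g_i$ is convex and $G_g$-Lipschitz on $\Omega_i$. There is $\sigma>0$ such that

$$
g_i(z_i)-\min_{\Omega_i}g_i\ge\sigma\,\mathrm{dist}\big(z_i,\arg\min_{\Omega_i}g_i\big),\qquad\forall z_i\in\Omega_i.
$$

For example, $\sigma=1$ works when $g_i$ is total output and $\Omega_i$ is a convex set of nonnegative production plans containing the origin.

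**Theorem 3.6.** *Let Assumptions 2.1–2.3 and 3.5 hold, and put $\Lambda=(B+\eta)/\sigma$. For every $\delta>0$, the bound*

$$
\Delta(0)\le(\eta+G_g\delta)/\widetilde\mu
$$

*holds for all capacities $b\ge\min_\Omega g$ outside a union of at most $n(1+4\Lambda/\delta)^{n-1}$ intervals, each of length $2\sqrt n\,G_g\eta/\widetilde\mu$.*

We prove this in Appendix D. Outside a set of capacities of any prescribed positive measure, the distance is thus $\mathcal O(\eta^{1/(n-1)})$.

## 4 Tightness of the Bounds

### 4.1 Construction

We construct games whose PSE and NE sets are two nearby superlevel sets of a prescribed function. Let $\Omega_1=[0,n+1]^m$ and $\Omega_i=[0,1]^m$ for $i\ge2$. Set $g_i(\theta_i)=\theta_i$, $b=n\mathbf 1$, and $R=n+3$, and write $x=\theta_{-1}\in[0,1]^k$. The costs are

$$
\begin{aligned}
J_1&=\tfrac12\|\theta_1\|^2+\Big\langle\theta_1,\sum_{i\ge2}\theta_i\Big\rangle-R\sum_{j\ge2}\theta_{1j}-(n+\xi')\theta_{11}+\xi'',\\
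J_i&=\tfrac12\|\theta_i\|^2-\langle\theta_1+R\mathbf 1,\theta_i\rangle,\qquad i\ge2.
\end{aligned}\tag{3}
$$

Fix $0<\varepsilon\le\beta\le1/2$ and a $\beta$-Lipschitz function $\phi:[0,1]^k\to[0,1]$. Let $\mathcal D_1(\theta)$ be the point mass at

$$
(\xi',\xi'')=(\phi(x),\varepsilon\theta_{11}).
$$

The linear part of the pseudogradient is the identity plus a skew-symmetric matrix, so $\mu=1$. We may take $L_1=1$, $G_1=n+2$, $\varepsilon_1^2p_{11}=\varepsilon^2$, and $\varepsilon_1^2p_{1j}=\beta^2$ for $j\ge2$. The other players have $\varepsilon_i=0$. Hence Assumptions 2.1–2.4 hold with $\widetilde\mu=1-\beta$ and $\eta=(n+2)\varepsilon$, and $\widetilde L$ and $B$ do not depend on $\varepsilon$ or $\phi$. For small $\beta$, the smallness conditions of Yan and Cao (2024) hold as well.

To test robustness, we also allow other capacities and additional linear costs $\langle d_i,\theta_i\rangle$.

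**Lemma 4.1.** *Let $\tau\in[0,1]^m$, $\|d\|_\infty\le1/2$, and $\|b-n\mathbf 1\|_\infty\le1/2$. Put $u=\tau_1+d_{11}+b_1-n$. For $x\in(0,1)^k$, there is a PSE with $\theta_{-1}=x$ if and only if $\phi(x)\ge u$. There is an NE with $\theta_{-1}=x$ if and only if $\phi(x)\ge u+\varepsilon$.*

For example, take $\phi=0$ and $u=0$. The center of the cube gives a PSE, while no interior point gives an NE. Thus $\Delta(0)\ge1/2$ however small $\varepsilon$ is.

### 4.2 Lower Bounds

**Theorem 4.2.** *Fix $n\ge2$, $m\ge1$, $r\ge1$, and $\beta\in(0,1/2]$. There are constants $c,M>0$ such that, for every sufficiently small $\eta$, some $(r,M)$-smooth game of the form (3) satisfies, for $\tau$ uniform on $[0,1]^m$,*

$$
\mathbb E\sup_{\theta\in\mathcal E^{\rm pse}(\tau)}\mathrm{dist}(\theta,\mathcal E^{\rm ne}(\tau))\ge
\begin{cases}
c\,\eta\log(1/\eta),&k=1,\\
c\,\eta^{\alpha},&k\ge2,\ r\ne k,\\
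c\,\eta^{\alpha}\log^{-k}(1/\eta),&k\ge2,\ r=k.
\end{cases}
$$

*If $r<k$, one function $\phi$ works for all small $\eta$. In that case there is a nonempty open set of parameters $(\tau,b,d)$, independent of $\eta$, throughout which some PSE is at distance at least $c\,\eta^{1/k}$ from every NE.*

Appendix E proves both statements of this section. The exponent in Theorem 3.4 is therefore optimal for all $n$, $m$, and $r$, and no finite order of smoothness restores a uniform linear rate. The last assertion shows that randomizing the capacities and all linear costs together does not improve the rate $\eta^{1/k}$. It also shows that the exponent in Theorem 3.6 is optimal for $n\ge3$.

In (3), the costs are quadratic and $\phi$ enters through the distribution map. One can instead write $\phi(x)$ in place of $\xi'$ in $J_1$. This leaves both equilibrium sets unchanged and gives $\varepsilon_1=\varepsilon$. The lower bounds thus also hold when all sensitivities tend to zero.

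## 5 A Linear-Quadratic Example

The linear rate for polynomial games may give little protection when there are many players. We show this with an example that can be solved in closed form.

Player 1 chooses $\theta_1\in[0,n+1]$, and each player $i\ge2$ chooses $(x_i,y_i)\in[0,1]\times[\frac13,\frac23]$. The coupled constraint is $\theta_1+\sum_{i\ge2}x_i\le n$, and the costs are

$$
\begin{aligned}
J_1&=\tfrac12\theta_1^2+\theta_1\Big(\sum_{i\ge2}x_i-n-\sum_{i\ge2}2^{1-i}(y_i-\tfrac13)\Big)+\xi,\\
J_i&=\tfrac12x_i^2+\tfrac12(y_i-x_i)^2-(\theta_1+4)x_i.
\end{aligned}\tag{4}
$$

The data follow the location family $\xi=\xi^0+\varepsilon\theta_1$, where $\xi^0$ has a fixed bounded distribution.

**Theorem 5.1.** *The game (4) satisfies Assumptions 2.1–2.4 with $\widetilde\mu=1/6$ and $\eta=\varepsilon$, and $F$ is affine. If $\varepsilon\ge2^{-n}$, then for every $\tau\in[0,1/6]$ some PSE is at distance at least $1/6$ from every NE.*

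The calculation is in Appendix F. For this game, the constant in part 3 of Theorem 3.4 is at least $2^n/36$. With 30 players and $\varepsilon=10^{-9}$, the variational PSE and NE are at most $6\times10^{-9}$ apart. The equilibrium sets are nevertheless at distance at least $1/6$ for one sixth of all fees in $[0,1]$.

**Conclusions:** We have determined how well the set of stable equilibria approximates the set of Nash equilibria under linear coupled constraints. The known linear bound extends to all equilibria after a small fee adjustment. In the unadjusted game, the typical distance has a sharp exponent determined by $m(n-1)$ and the smoothness order. Two questions remain open: the logarithmic factor at $r=k\ge2$, and the rate for several nonlinear coupled constraints.

## A Related Work

The multiplicity of equilibria under shared constraints is classical (Rosen, 1965; Facchinei and Kanzow, 2010). Nabetani et al. (2011) parametrize these equilibria by variational inequalities with player-specific prices, and we use this parametrization throughout. Dorsch et al. (2013) show that the set of Fritz John points generically has local dimension $n-1$ times the number of active shared constraints. The number $k$ is thus already known as a dimension. Our results show that it also determines the stability exponent.

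Generic continuity of equilibrium sets is usually derived from the theorem of Fort (1951), as in Yu (1999). This gives a residual set of stable games, but neither a probability bound nor a rate. Cotrina et al. (2026) study stability through variational convergence. Tang and Zhang (2026) characterize the Aubin property and isolated calmness near a given solution, and their treatment of shared constraints uses common multipliers. Our bounds concern all equilibria simultaneously and assume no local regularity.

Several of our tools come from other areas. The sign-compatible decomposition in Appendix B is the one used for linear programming sensitivity by Cook et al. (1986). Comparing nested families after a parameter shift, and counting their changes by covering numbers, are ideas from topological persistence (Chazal et al., 2009; Cohen-Steiner et al., 2010). Local replacement by Taylor polynomials follows the quantitative Sard theory of Yomdin (1983). Controlling a moving semialgebraic set by one extremal curve is in the spirit of Kurdyka (1998) and Daniilidis and Drusvyatskiy (2017). The multiscale function in Appendix E adapts the construction of Whitney (1935).

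## B Distance After a Fee Adjustment

The first lemma collects standard estimates, which appear in similar form in Yan and Cao (2024).

**Lemma B.1.** *Under Assumptions 2.1–2.3, $F$ is $\widetilde\mu$-strongly monotone and $\widetilde L$-Lipschitz. Moreover, $\|F\|\le B$ and $\|F^{\rm ne}-F\|\le\eta$ on $\Omega$.*

*Proof.* Let $\Phi_\theta(z)=\mathrm{col}(\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}\nabla_{z_i}J_i(\xi_i;z))$, so that $F(\theta)=\Phi_\theta(\theta)$. Each $\Phi_\theta$ is $\mu$-strongly monotone, $L$-Lipschitz, and bounded by $B$. Assumption 2.2 gives

$$
\|\Phi_\theta(z)-\Phi_{\theta'}(z)\|^2\le\sum_{i,j}L_i^2\varepsilon_i^2p_{ij}\|\theta_j-\theta_j'\|^2\le\ell^2\|\theta-\theta'\|^2,
$$

which proves the claims about $F$. For interior $\theta$, a unit vector $v$, and small $s\ge0$, we also have

$$
\big|\mathrm{PR}_i(\theta_i+sv,\theta_{-i})-\mathbb E_{\xi_i\sim\mathcal D_i(\theta)}J_i(\xi_i;\theta_i+sv,\theta_{-i})\big|\le G_i\varepsilon_i\sqrt{p_{ii}}\,s.
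$$

Dividing by $s$ and letting $s\downarrow0$ yields $\|F_i^{\rm ne}(\theta)-F_i(\theta)\|\le G_i\varepsilon_i\sqrt{p_{ii}}$. Continuity extends this to $\Omega$. ∎

For the rest of this appendix and Appendix C, Assumption 2.4 is in force. Let $N_Z(\theta)$ denote the normal cone of a convex set $Z$. For a profile $\lambda=(\lambda_1,\dots,\lambda_n)$ of vectors in $\mathbb R^m$, put $\mathcal A\lambda=\mathrm{col}(A_i^\top\lambda_i)$. For $S\subseteq[m]$, define

$$
\begin{aligned}
K_S&=\{\theta\in K:(A\theta)_j=b_j\ \text{for all }j\in S\},\\
\mathcal N_S(\theta)&=N_\Omega(\theta)+\{\mathcal A\lambda:\lambda\succeq0,\ \lambda_{ij}=0\text{ for }j\notin S\}.
\end{aligned}
$$

Each player minimizes a convex function over a polytope, so the KKT conditions are necessary and sufficient. For $\bullet\in\{\mathrm{pse},\mathrm{ne}\}$ and $\theta\in K$ with active set $S$, they read

$$
\theta\in\mathcal E^\bullet(\tau)\iff-F^\bullet(\theta)-A^\top\tau\in\mathcal N_S(\theta). \tag{A1}
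$$

We work with the sets of approximate equilibria

$$
X_S^\zeta(\tau)=\big\{\theta\in K_S:\mathrm{dist}\big(-F(\theta)-A^\top\tau,\mathcal N_S(\theta)\big)\le\zeta\big\}.
$$

A PSE with active set $S$ belongs to $X_S^0(\tau)$, and an NE with active set $S$ belongs to $X_S^\eta(\tau)$. Adding $s\mathbf 1_S$ to every $\lambda_i$ shows that

$$
X_S^\zeta(\tau+s\mathbf 1_S)\subseteq X_S^\zeta(\tau),\qquad\forall s\ge0. \tag{A2}
$$

We next define $\kappa$. Describe $K$ by linear inequalities with coefficient matrix $W$, whose rows are the facet normals of $\Omega$ and the rows of $A$. Since $\Omega$ is bounded, $W$ is injective. Hence, for each sign vector $\chi$, the polyhedral cone

$$
\mathcal C_\chi=\{u:\mathrm{sign}((Wu)_l)\in\{0,\chi_l\}\text{ for all }l\}
$$

is pointed and is generated by its extreme rays. Let $\mathcal U$ be the finite set of unit vectors on extreme rays of these cones. Choose $\kappa>0$ such that $|(Au)_j|\ge1/\kappa$ whenever $u\in\mathcal U$ and $(Au)_j\ne0$.

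**Lemma B.2.** *Suppose that $\|F^\bullet-F\|\le\zeta'$ on $\Omega$ and $\rho>\kappa(1+\widetilde L/\widetilde\mu)(\zeta+\zeta')$. Then every $\theta\in X_S^\zeta(\tau+\rho\mathbf 1_S)$ is within $(\zeta+\zeta')/\widetilde\mu$ of a point of $\mathcal E^\bullet(\tau)$.*

*Proof.* Let $v=A^\top\mathbf 1_S$. Since $\theta\in K_S$, we have $v\in N_K(\theta)$. By hypothesis, there are $\lambda\succeq0$ supported on $S$ and $e$ with $\|e\|\le\zeta$ such that

$$
y:=-F(\theta)-e-A^\top\tau-\rho v-\mathcal A\lambda\in N_\Omega(\theta)\subseteq N_K(\theta).
$$

A variational inequality with a continuous mapping on a nonempty compact convex set has a solution (Facchinei and Pang, 2003, Corollary 2.2.5). Thus some $\theta'\in K$ satisfies

$$
y':=-F^\bullet(\theta')-A^\top\tau-\mathcal A\lambda\in N_K(\theta').
$$

With $e'=F^\bullet(\theta')-F(\theta')$, set

$$
w:=y'-y-\rho v=F(\theta)-F(\theta')+e-e'.
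$$

The normal cone inclusions give $\langle w,\theta'-\theta\rangle\ge0$. Strong monotonicity and Lipschitz continuity of $F$ then imply

$$
\|\theta'-\theta\|\le(\zeta+\zeta')/\widetilde\mu,\qquad
\|w\|\le(1+\widetilde L/\widetilde\mu)(\zeta+\zeta')<\rho/\kappa. \tag{A3}
$$

We claim that $\theta'\in K_S$. Suppose not. Let $\chi$ be the sign vector of $W(\theta'-\theta)$, and write $\theta'-\theta=\sum_lt_lu_l$ with $t_l>0$ and $u_l\in\mathcal U\cap\mathcal C_\chi$. Each coordinate of $t_lWu_l$ lies between zero and the corresponding coordinate of $W(\theta'-\theta)$. Therefore $\theta+t_lu_l$ and $\theta'-t_lu_l$ both belong to $K$, and

$$
\langle y,u_l\rangle\le0\le\langle y',u_l\rangle.
$$

Since $\theta\in K_S$, we have $(Au_l)_j\le0$ for all $l$ and all $j\in S$. Since $\theta'\notin K_S$, one of these inequalities is strict. For the corresponding $l$, we get $\langle v,u_l\rangle\le-1/\kappa$, and hence $\langle w,u_l\rangle\ge\rho/\kappa$. This contradicts (A3) and proves the claim.

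Finally, write $y'=\nu+A^\top\pi$, where $\nu\in N_\Omega(\theta')$ and $\pi\succeq0$ is supported on the active set of $\theta'$. That set contains $S$, so the multipliers $\lambda_i+\pi$ verify (A1) at $\theta'$. ∎

Theorem 3.3 follows by applying Lemma B.2 at the fee $\tau-\rho\mathbf 1_S$. Use $(\zeta,\zeta')=(0,\eta)$ to pass from PSE to NE, and $(\zeta,\zeta')=(\eta,0)$ for the converse.

## C Distance at a Typical Fee

Let $D=\mathrm{diam}\,\Omega$. With the convention $\sup\emptyset=0$, define

$$
\Delta_S(\tau)=\sup_{\theta\in X_S^\eta(\tau)}\ \max_{\bullet\in\{\mathrm{pse},\mathrm{ne}\}}\mathrm{dist}(\theta,\mathcal E^\bullet(\tau)).
$$

Then $\Delta\le\max_S\Delta_S\le D$, and Lemma B.2 gives $\Delta_\emptyset\le2\eta/\widetilde\mu$.

Every constraint that is active at a point sufficiently close to $\theta$ is also active at $\theta$. Hence $X_S^\zeta$ and $\mathcal E^\bullet$ have closed graphs, and the functions $\Delta$ and $\Delta_S$ are Borel measurable.

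It suffices to treat each nonempty $S$ with $K_S\ne\emptyset$. Fix $j\in S$ and write $\tau=\tau^0+s\mathbf 1_S$ with $\tau_j^0=0$. This change of variables has unit Jacobian, so every nonnegative Borel function $f$ satisfies

$$
\mathbb Ef(\tau)\le2^{m-1}\sup_{\tau^0\in[-1,1]^m}\int_0^1f(\tau^0+s\mathbf 1_S)\,ds. \tag{A4}
$$

Fix $\tau^0\in[-1,1]^m$, and abbreviate $\tau(s)=\tau^0+s\mathbf 1_S$ and $X(s)=X_S^\eta(\tau(s))$.

**Lemma C.1.** *For $2\eta/\widetilde\mu\le h\le D$, the set $\bigcup_{s\ge0}X(s)$ is covered by at most $Ch^{-k}$ closed balls of radius $h$ with centers in $K$.*

*Proof.* By (A2), the union equals $X(0)$. For $\theta\in X(0)$, let $q$ be the projection of $-F(\theta)-A^\top\tau^0$ onto the cone $\mathcal N_S(\theta)$. Then $\|q\|\le B+\sqrt m\|A\|$.

The cone is generated by a subset of a fixed finite list, consisting of the facet normals of $\Omega$ and the columns of $\mathcal A$. By Carathéodory's theorem, $q$ is a nonnegative combination of linearly independent generators. There are finitely many such choices, so the coefficients are at most $C\|q\|$. Thus $q=\nu+\mathcal A\lambda$, where $\nu\in N_\Omega(\theta)$, $\lambda$ is supported on $S$, and $\|\lambda\|_\infty\le C$.

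Put $\omega_i=\lambda_i-\lambda_1$. The profile $\omega$ lies in a fixed cube of dimension $|S|(n-1)\le k$. The linear function $\langle A^\top\lambda_1,\cdot\rangle$ is constant on $K_S$, so

$$
q-\mathcal A\omega=\nu+A^\top\lambda_1\in N_{K_S}(\theta).
$$

For any $\omega'$ in the cube, let $z(\omega')\in K_S$ solve $-F(z)-A^\top\tau^0-\mathcal A\omega'\in N_{K_S}(z)$. Strong monotonicity gives

$$
\|\theta-z(\omega')\|\le\big(\eta+\|\mathcal A(\omega-\omega')\|\big)/\widetilde\mu.
$$

Choose a grid of at most $Ch^{-k}$ points such that every $\omega$ has a grid point $\omega'$ with $\|\mathcal A(\omega-\omega')\|\le\widetilde\mu h/2$. The corresponding points $z(\omega')$ are the required centers. ∎

### C.1 The Tail Bound

For $\delta\ge D$, the probability in (2) is zero. For $\delta<\min\{D,6\eta/\widetilde\mu\}$, we have $\eta\delta^{-k}\ge\widetilde\mu/(6D^{k-1})$, so (2) holds for large $C$. In the remaining range, apply Lemma C.1 with $h=\delta/3$, and put $\rho=3\kappa(1+\widetilde L/\widetilde\mu)\eta$.

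Call $s$ *exceptional* for a ball $U$ of the cover if $X(s)$ meets $U$ but $X(s+\rho)$ does not. By (A2), the exceptional values for one ball lie in an interval of length $\rho$. Their total measure over all balls is therefore at most $C\eta\delta^{-k}$.

If $s\in[0,1]$ is exceptional for no ball, every point of $X(s)$ is within $2h$ of $X(s+\rho)$. Lemma B.2 then gives

$$
\Delta_S(\tau(s))\le2h+2\eta/\widetilde\mu\le\delta.
$$

Applying (A4) and summing over $S$ proves (2). Consequently,

$$
\mathbb E\Delta\le\int_0^D\min\{1,C\eta\delta^{-k}\}\,d\delta.
$$

This is at most $C\eta\log(1/\eta)$ for $k=1$ and at most $C\eta^{1/k}$ for $k\ge2$. We have proved part 1 of Theorem 3.4, and part 2 for $r\le k$.

### C.2 Smooth and Polynomial Games

We use the following consequence of the monotonicity and uniform finiteness theorems (van den Dries, 1998, Chapter 3).

**Lemma C.2.** *For every semialgebraic family of real functions on intervals, there is an integer $N_0$ such that each member is continuous and weakly monotone on the intervals left after deleting at most $N_0$ points from its domain.*

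If $r>k\ge2$, take $h=\eta^{1/r}$ and use the cover from Lemma C.1. We may assume that $2\eta/\widetilde\mu\le h\le D$, since otherwise $\eta$ is bounded below and the result follows by increasing $C$. For part 3, where $M=0$, instead take $h=D$ and one ball centered in $K$.

In both cases, each ball $U$ has a polynomial map $P$ of degree less than $r$ with $\|F-P\|\le M\eta$ on $U\cap\Omega$. Define

$$
Y(s)=\big\{\theta\in K_S\cap U:\mathrm{dist}\big(-P(\theta)-A^\top\tau(s),\mathcal N_S(\theta)\big)\le(1+M)\eta\big\}.
$$

These sets are compact, decrease as $s$ increases, and satisfy

$$
X(s)\cap U\subseteq Y(s)\subseteq X_S^{(1+2M)\eta}(\tau(s)).
$$

Now put $\rho=(3+2M)\kappa(1+\widetilde L/\widetilde\mu)\eta$ and

$$
f_U(s)=\sup_{\theta\in Y(s)}\min\{h,\mathrm{dist}(\theta,Y(s+\rho))\},
$$

where the distance to the empty set is infinite. Applying Lemma B.2 to the points of $Y(s+\rho)$ gives, for $s\in[0,1]$,

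$$
\min\{h,\Delta_S(\tau(s))\}\le(2+2M)\eta/\widetilde\mu+\sum_Uf_U(s). \tag{A5}
$$

We claim that

$$
\int_0^1f_U(s)\,ds\le C\rho h. \tag{A6}
$$

On the interval $I=\{s:Y(s+\rho)\ne\emptyset\}$, let $z(s)$ be the lexicographically smallest among the points of $Y(s)$ farthest from $Y(s+\rho)$. The graph of $z$ is defined by a first-order formula over the reals. Its parameters are $b,\tau^0,h,\rho,\eta$, the center of $U$, and the coefficients of $P$. By the Tarski–Seidenberg theorem, these curves form one semialgebraic family. Each coordinate of $z$ has range of length at most $2h$, so Lemma C.2 bounds the total variation of $z$ by $Ch$.

If $s+\rho\in I$, then $s\in I$ and $z(s+\rho)\in Y(s+\rho)$. Hence

$$
f_U(s)\le\mathrm{dist}(z(s),Y(s+\rho))\le\|z(s)-z(s+\rho)\|.
$$

Along any arithmetic progression of step $\rho$, the right side sums to at most the total variation of $z$. Its integral is therefore at most $C\rho h$.

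If $s+\rho\notin I$, then $f_U(s)=0$ unless $Y(s)\ne\emptyset=Y(s+2\rho)$. Such values of $s$ lie in an interval of length $2\rho$, on which $f_U\le h$. This proves (A6).

For $M=0$, there is one ball and $h=D$, so (A4)–(A6) prove part 3. For $r>k\ge2$, they give $\mathbb E\min\{h,\Delta\}\le C\eta h^{1-k}$. In addition, (2) gives

$$
\mathbb E(\Delta-h)_+\le\int_h^\infty C\eta\delta^{-k}\,d\delta\le C\eta h^{1-k}.
$$

Adding the two estimates and substituting $h=\eta^{1/r}$ completes the proof of Theorem 3.4. ∎

## D A Single Convex Constraint

For $\omega\in\mathbb R_+^n$ and $Z\in\{\Omega,K\}$, say that $\theta\in Z$ *solves* $(F^\bullet,\omega,Z)$ if

$$
\langle F^\bullet(\theta),z-\theta\rangle+\sum_i\omega_i\big(g_i(z_i)-g_i(\theta_i)\big)\ge0,\qquad\forall z\in Z. \tag{A7}
$$

A solution exists by Kakutani's theorem, applied to the minimizers in $z$ of the left side. Suppose that $\theta$ solves $(F^\bullet,\omega,Z)$ and $\theta'$ solves $(F,\omega',Z)$. Adding their inequalities and using Lemma B.1 gives

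$$
\|\theta-\theta'\|\le(\eta+G_g\|\omega-\omega'\|)/\widetilde\mu. \tag{A8}
$$

The term $\eta$ is absent when both mappings are $F$. In particular, the solution $\bar\theta(\omega)$ of $(F,\omega,\Omega)$ is unique and continuous in $\omega$.

Let $\Sigma=\{\omega\succeq0:\|\omega\|\le\Lambda,\ \min_i\omega_i=0\}$. This set lies in $n$ balls of dimension $n-1$ and radius $\Lambda$. By the usual volume bound, it is a union of at most $n(1+4\Lambda/\delta)^{n-1}$ nonempty compact sets $Q$ of diameter at most $\delta$. Define

$$
b_Q=\max_{\omega\in Q}g(\bar\theta(\omega)),\qquad\gamma=\sqrt n\,G_g\eta/\widetilde\mu.
$$

Neither quantity depends on $b$. The excluded intervals are $[b_Q-\gamma,b_Q+\gamma]$.

Fix a capacity $b$ outside these intervals. Let $\theta$ be an equilibrium of type $\bullet$, and let $\circ$ denote the other type. If $g(\theta)<b$, convexity shows that $\theta$ solves $(F^\bullet,0,\Omega)$, and hence $(F^\bullet,0,K)$. Any solution of $(F^\circ,0,K)$ is an equilibrium of type $\circ$, and (A8) gives the required bound. We may therefore assume that $g(\theta)=b$.

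First, we bound the multipliers. The point $\theta_i$ minimizes $\langle F_i^\bullet(\theta),\cdot\rangle$ over $\{z_i\in\Omega_i:g_i(z_i)\le g_i(\theta_i)\}$. If $g_i(\theta_i)>\min_{\Omega_i}g_i$, Slater's condition supplies a multiplier $\lambda_i\ge0$. Comparing $\theta_i$ with the nearest minimizer of $g_i$ and using Assumption 3.5 gives $\lambda_i\le\|F_i^\bullet(\theta)\|/\sigma$. If $g_i(\theta_i)=\min_{\Omega_i}g_i$, comparing each $z_i$ with its nearest minimizer shows that $\lambda_i=\|F_i^\bullet(\theta)\|/\sigma$ is a multiplier. Thus $\theta$ solves $(F^\bullet,\lambda,\Omega)$ with $\|\lambda\|\le\Lambda$.

Next, write $\lambda=\omega+t\mathbf 1$ with $t=\min_i\lambda_i$, and choose a set $Q$ containing $\omega\in\Sigma$. Since $g(\theta)=b$, the point $\theta$ also solves $(F^\bullet,\omega,K)$. Adding the inequalities (A7) over $\Omega$ for $\theta$ and $\bar\theta(\omega)$ gives

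$$
\widetilde\mu\|\theta-\bar\theta(\omega)\|^2\le\eta\|\theta-\bar\theta(\omega)\|+t\big(g(\bar\theta(\omega))-b\big).
$$

Hence either $g(\bar\theta(\omega))\ge b$ or $\|\theta-\bar\theta(\omega)\|\le\eta/\widetilde\mu$. Since $g$ is $\sqrt n\,G_g$-Lipschitz, both cases give $b_Q\ge b-\gamma$. Our choice of $b$ then forces $b_Q>b+\gamma$.

Finally, let $\omega'\in Q$ attain $b_Q$, and let $\theta'$ solve $(F^\circ,\omega',K)$. If $g(\theta')<b$, then $\theta'$ solves $(F^\circ,\omega',\Omega)$ by convexity. In that case (A8) gives $\|\theta'-\bar\theta(\omega')\|\le\eta/\widetilde\mu$, so $b_Q<b+\gamma$, a contradiction. Therefore $g(\theta')=b$.

Every feasible unilateral deviation from $\theta'$ now satisfies $g_i(z_i)\le g_i(\theta_i')$. By (A7), it satisfies $\langle F_i^\circ(\theta'),z_i-\theta_i'\rangle\ge0$. Thus $\theta'$ is an equilibrium of type $\circ$, and (A8) over $K$ gives $\|\theta-\theta'\|\le(\eta+G_g\delta)/\widetilde\mu$. This proves Theorem 3.6. ∎

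## E Tightness of the Bounds

### E.1 Proof of Lemma 4.1

For $i\ge2$, the marginal cost of resource $j$ is

$$
\theta_{ij}-\theta_{1j}-R+\tau_j+d_{ij}<0.
$$

At an equilibrium with $x\in(0,1)^k$, every coupled constraint must therefore be active. Conversely, when all of them are active, the players $i\ge2$ can only decrease their coordinates and are already optimal.

In that case $\theta_1=b-\sum_{i\ge2}\theta_i$ lies in the interior of $\Omega_1$. Player 1 can decrease any coordinate and can increase none, so it is optimal exactly when all its marginal costs are nonpositive. For $j\ge2$, the marginal cost is $b_j-R+\tau_j+d_{1j}<0$. For $j=1$, it is $u-\phi(x)$ in the PSE problem and $u+\varepsilon-\phi(x)$ in the NE problem. ∎

We use the lemma in the following form.

> **(⋆)** Suppose that $\phi(x)\ge u$ and that $\phi<u+\varepsilon$ on an open cube in $(0,1)^k$ with center $x$ and side $s$. Then some PSE is at distance at least $s/2$ from every NE.

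Let $\|\phi\|_{C^r}$ be the largest supremum norm of the derivatives of orders $0,\dots,r$. If $\phi\ge0$ and $\|\phi\|_{C^r}\le\beta$, then $\phi$ is admissible in (3), and the game is $(r,M)$-smooth with $M$ independent of $\phi$ and $\varepsilon$. Recall that $\eta=(n+2)\varepsilon$, and that $u=\tau_1$ when $b=n\mathbf 1$ and $d=0$.

### E.2 Proof of Theorem 4.2 for $k\ge2$

Choose a depth $T\in\mathbb N\cup\{\infty\}$ and positive numbers $w_j$ with $\sum_{j\le T}w_j\le1/2$. Start from the unit cube. To form generation $j$, divide each cube of generation $j-1$ into $2^k$ equal subcubes, and shrink each subcube about its center by the factor $1-w_j$. Label the children of each cube by $0,\dots,2^k-1$. A cube of generation $j$ has side

$$
2^{-j}\prod_{l\le j}(1-w_l)\ge2^{-j-1}.
$$

For each such cube $Q$, take a smooth function $\psi_Q$ with values in $[0,1]$ that equals one on $Q$ and is supported in the interior of the unshrunk subcube. The available margin is at least $w_j2^{-j-2}$, so we can arrange that $\|\psi_Q\|_{C^r}\le C(2^j/w_j)^r$. For $a>0$, define

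$$
\phi=a\sum_{j=1}^T2^{-kj}\sum_{Q\text{ of generation }j}\mathrm{label}(Q)\,\psi_Q.
$$

The supports within a generation are disjoint. Hence $0\le\phi\le a$ and

$$
\|\phi\|_{C^r}\le Ca\sum_{j=1}^T2^{(r-k)j}w_j^{-r}. \tag{A9}
$$

Read the labels leading to a cube of generation $j$ as the base-$2^k$ digits of an integer $q\in\{0,\dots,2^{kj}-1\}$. Every such integer occurs. With $t=a2^{-kj}$, the first $j$ generations contribute exactly $qt$ to $\phi$ on this cube, and the later ones contribute between $0$ and $t$.

Suppose that $1\le j\le T$, $t\le\varepsilon/2$, and $u\in[0,a/2]$. Then $q=\lceil u/t\rceil\le2^{kj-1}$ indexes a cube on which $u\le\phi<u+\varepsilon$. By (⋆),

$$
\text{some PSE is at distance at least }2^{-j-2}\text{ from every NE}. \tag{A10}
$$

It remains to choose the parameters.

**Case $r<k$.** Take $T=\infty$ and $w_j=1/(4j^2)$. The series in (A9) converges, so a small fixed $a\le1$ gives $\|\phi\|_{C^r}\le\beta$. For $\varepsilon\le\min\{a,\beta\}$, let $j$ be the least integer with $a2^{-kj}\le\varepsilon/2$. Then $j\ge1$ and $2^{-j}>\frac12(\varepsilon/(2a))^{1/k}$.

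By (A10), the distance is at least $c\varepsilon^{1/k}$ for every $u\in[0,a/2]$. This proves the expectation bound. Since $\phi$ and $a$ do not depend on $\varepsilon$, it also proves the assertion about an open set of parameters.

**Case $r>k$.** Take $T$ finite, $a=\varepsilon2^{kT-1}$, and $w_j=1/(4(T-j+1)^2)$. Then (A9) gives

$$
\|\phi\|_{C^r}\le C\varepsilon2^{rT}\sum_{l\ge0}2^{-(r-k)l}(l+1)^{2r}\le C_1\varepsilon2^{rT},
$$

where we take $C_1\ge1$. Let $T$ be the largest integer for which the right side is at most $\beta$. Then $2^T$ is of order $\varepsilon^{-1/r}$ and $a\le1$. By (A10) with $j=T$, the expected distance is at least

$$
\tfrac a2\,2^{-T-2}=\varepsilon2^{(k-1)T-4}\ge c\,\varepsilon^{1-(k-1)/r}.
$$

**Case $r=k$.** Keep $a=\varepsilon2^{kT-1}$ and take $w_j=1/(2T)$. Now (A9) is at most $C_2\varepsilon2^{kT}T^{k+1}$, where $C_2\ge1$. The largest $T$ for which this is at most $\beta$ satisfies $a\le1$ and

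$$
2^T\ge c\big(\varepsilon\log^{k+1}(1/\varepsilon)\big)^{-1/k}.
$$

The expected distance is again at least $\varepsilon2^{(k-1)T-4}$, which is at least $c\,\varepsilon^{1/k}\log^{-k}(1/\varepsilon)$. ∎

### E.3 Proof of Theorem 4.2 for $k=1$

Let $N=2^T$. List the points $1/N,\dots,(N-1)/N$ as $x_1,\dots,x_{N-1}$, in order of nondecreasing reduced denominator. Fix a smooth function $\psi$ with values in $[0,1]$, support in $(-1/2,1/2)$, and $\psi(0)=1$. Define

$$
\phi(x)=\varepsilon\sum_{q=1}^{N-1}(N-q)\,\psi(N(x-x_q)).
$$

The summands have disjoint supports, so $\|\phi\|_{C^r}\le C\varepsilon N^{r+1}$. We can thus choose $T\ge c\log(1/\varepsilon)$ while keeping $\|\phi\|_{C^r}\le\beta$.

For $u\in(\varepsilon(N-q-1),\varepsilon(N-q)]$, we have $\phi(x_q)\ge u$. The inequality $\phi(x)\ge u+\varepsilon$ can hold only within $1/(2N)$ of a point listed before $x_q$. If $x_q$ has reduced denominator $2^j$, all earlier points and both endpoints of $[0,1]$ are at distance at least $2^{-j}$ from it. By (⋆), some PSE is at distance at least $2^{-j-1}$ from every NE.

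There are $2^{j-1}$ points with reduced denominator $2^j$, and the corresponding intervals of $u$ are disjoint subsets of $[0,1]$. The expected distance is therefore at least

$$
\varepsilon\sum_{j=1}^T2^{j-1}2^{-j-1}=\varepsilon T/4\ge c\,\varepsilon\log(1/\varepsilon).
$$

∎

## F The Linear-Quadratic Example

At a direction $(t,x,y)$, the quadratic form of the linear part of the pseudogradient of (4) is

$$
t^2-t\sum_{i\ge2}2^{1-i}y_i+\sum_{i\ge2}\big(x_i^2+(y_i-x_i)^2\big).
$$

Since $\sum_{i\ge2}4^{1-i}\le1/3$, the middle term is at least $-t^2/2-\|y\|^2/6$. The last sum is at least $(\|x\|^2+\|y\|^2)/3$. We may therefore take $\mu=1/6$.

The gradients do not depend on $\xi$, so $\ell=0$ and $F$ is affine. Also $G_1=1$, $\varepsilon_1=\varepsilon$, and $p_{11}=1$, so $\eta=\varepsilon$. Assumptions 2.3 and 2.4 are immediate.

Let $\tau\in[0,1/6]$ and $x\in(0,1)^{n-1}$. The marginal cost of $x_i$ is $2x_i-y_i-\theta_1-4+\tau<0$. Thus the players $i\ge2$ are optimal exactly when the coupled constraint is active and $y_i=\Pi(x_i)$, where $\Pi$ is the projection onto $[\frac13,\frac23]$. In that case $\theta_1\in(1,n)$. Put

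$$
\phi(x)=\sum_{i\ge2}2^{1-i}\big(\Pi(x_i)-\tfrac13\big).
$$

Player 1 has marginal cost $\tau-\phi(x)$ in the PSE problem and $\tau+\varepsilon-\phi(x)$ in the NE problem. Hence (⋆) holds for this game with $u=\tau$.

The function $\phi$ is constant on each of the $2^{n-1}$ cubes that are products of the intervals $(0,\frac13)$ and $(\frac23,1)$. Its values on these cubes are

$$
\tfrac13\,q\,2^{1-n},\qquad q=0,\dots,2^{n-1}-1.
$$

Their spacing is less than $2^{-n}\le\varepsilon$, and the largest is at least $1/6$. One of them therefore lies in $[\tau,\tau+\varepsilon)$. The corresponding cube has side $1/3$, so (⋆) gives a PSE at distance at least $1/6$ from every NE. This proves Theorem 5.1. ∎
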